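\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bz}{\boldsymbol{0}}
\newcommand{\Ts}{\bar{T}^{*}}

\begin{document}

\title{Minimal Evacuation Times and Stability under Stationary Ergodic Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study a slotted processing system with finitely many system states, whose expected clearing time is at most linear in its content and whose arrivals are independent of its internal randomness. For i.i.d.\ arrivals, Georgiadis, Paschos, Libman and Tassiulas showed that the growth rate of the minimal evacuation time determines the stability region. They conjectured that their epoch-based policy, and a frame-based variant, stabilize all stationary ergodic arrivals of finite mean for which this rate is below one. We prove both conjectures. The proof needs no mixing condition, removes their Lipschitz-type assumption on evacuation times, and allows countably many dependent packet types. By contrast, an epoch-based policy can be unstable for independent arrivals with a small constant mean and bounded variance. For systems with finitely many types and monotone evacuation times, we also determine exactly which arrival processes can be stabilized in every subcritical system.
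\end{abstract}

\section{Introduction}

This paper concerns a slotted system in which packets wait at input queues and are processed under a policy chosen from a given class. Let $\Ts(\bk)$ be the least expected time needed to remove a vector $\bk$ of packets, from the worst initial state, when nothing else arrives. Let $\hat{T}(\bl)$ be the growth rate of $\Ts$ in the direction $\bl$. Georgiadis, Paschos, Libman and Tassiulas \cite{GPLT} proved that $\hat{T}(\bl)\leq1$ is necessary for stability at arrival rate $\bl$. They also proved that $\hat{T}(\bl)<1$ is sufficient when the arrival vectors are i.i.d. Their stabilizing policy is \emph{epoch-based}: it evacuates the packets present in nearly minimal expected time, then does the same with those that arrived in the meantime, and so on. In Remark 4 of \cite[Section V]{GPLT} they conjectured that this policy is stabilizing for all stationary ergodic arrivals. In Remark 5 they made the same conjecture for a policy that groups the arrivals into frames of fixed length. To our knowledge, both conjectures have remained open.

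We prove the two conjectures in Theorems \ref{thm:epoch} and \ref{thm:frame}. As in \cite{GPLT}, the set of system states is finite, the arrivals are exogenous and have finite mean, and stability means tightness of the number of packets in the system. We also weaken two other hypotheses. Assumption SA6 of \cite{GPLT}, which limits how much an extra packet can shorten an evacuation, is not needed. Markings that are visible on arrival and take countably many values may form part of the stationary ergodic input, instead of being independent. The threshold is then a number $\rho$, which equals $\hat{T}(\bl)$ when there are finitely many packet types. The critical case $\rho=1$ is not decided here or in \cite{GPLT}.

Two further results describe what happens without stationarity. Example \ref{ex:counter} shows that in the i.i.d.\ theorem of \cite{GPLT} identical distributions cannot be replaced by a constant mean and bounded variance, although independence can be dropped. Theorem \ref{thm:tame} allows arbitrary policies. For finitely many types and nondecreasing $\Ts$, it gives a necessary and sufficient condition on an arrival process for every system with $\hat{T}(\bl)<1$ to be stabilizable.

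Stability under stationary ergodic input is usually proved by monotonicity, following Loynes \cite{Loynes}. This is the approach of the saturation rule of Baccelli and Foss \cite{BF}, and of the work on polling systems by Massouli\'e \cite{Mas} and by Foss, Chernova and Kovalevskii \cite{FCK}. Loads defined by subadditive limits, and scheduling in batches, were used by Bambos and Walrand \cite{BW} for a class of parallel processing systems. Armony and Bambos \cite{AB} proved rate stability of adaptive batching in switched systems, and Altman, Foss, Riehl and Stidham \cite{AFRS} obtained pathwise bounds for vacation and polling systems. In the present model only the \emph{mean} of an evacuation time is controlled. Its distribution may change arbitrarily from one batch to another, so that neither a monotone coupling nor a pathwise bound is available.

A second related subject is the theory of Markov chains in stationary random environments. Results such as \cite{LR,Tru} rest on drift and minorization conditions, which are not among our assumptions. We instead prove a contraction inequality for the fraction of time spent in long epochs. This is the main new step, and it gives tightness on average over time. To pass to tightness at all times we use the operator formulation of Cogburn \cite{Cog} and Orey \cite{Orey}, together with the classical construction of invariant densities by weak compactness \cite{Ito,Kre}.

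\subsection{Preliminaries}

Let $\mathcal{I}$ be a finite or countable set of packet types. Let $\mathcal{V}$ be the countable set of vectors $\bk=(k_{i})_{i\in\mathcal{I}}$ of nonnegative integers with $|\bk|=\sum_{i}k_{i}<\infty$. Inequalities, minima and rounding of vectors are taken coordinatewise. For a sequence $x$ and integers $a\leq b$, we write $x(a,b]$ for the sum of its terms with indices $a+1,\dots,b$. A family of nonnegative random variables $Z_{t}$ is \emph{tight} if $\sup_{t}\Pr(Z_{t}>q)\to0$ as $q\to\infty$. A family with values in a countable set is tight if, for each $\varepsilon>0$, some finite set has probability at least $1-\varepsilon$ under every member.

We use Kingman's theorem \cite{King} in the following form. Let $\{\omega_{t}\}$ be a stationary ergodic sequence in $\mathcal{V}$. Let $G:\mathcal{V}\to[0,\infty)$ be \emph{subadditive}, that is, $G(\bk+\bmm)\leq G(\bk)+G(\bmm)$, and let $\E G(\omega_{1})<\infty$. Then, almost surely and in mean,
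\begin{equation}
\lim_{l\to\infty}\frac{G(\omega(0,l])}{l}=\gamma(G)\doteq\inf_{l\geq1}\frac{\E G(\omega(0,l])}{l}.\label{eq:kingman}
\end{equation}

\section{System Model and Admissible Policies\label{sec:model}}

We follow the model of \cite{GPLT}, with types in place of inputs. The type of a packet records its input queue and any markings that a policy sees on arrival. The model of \cite{GPLT} corresponds to $\mathcal{I}=\{1,\dots,n\}$.

Slot $t$ is the interval $[t,t+1)$. At time $t\geq1$ a random vector $\bA(t)\in\mathcal{V}$ of packets arrives. The initial content $\bA(0)\in\mathcal{V}$ is deterministic and sits at the inputs. The system has a finite set $\mathcal{S}$ of states and may have internal queues. In each slot a policy selects a control, and an action that says how packets are handled. The outcome of the slot and the next state may be random. Packets depart at the ends of slots.

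\textbf{Features of Admissible Policies}
\begin{enumerate}
\item[F1)] A policy knows the history of the system.
\item[F2)] Whenever all packets present are at the inputs, a policy may start afresh from the current state and queue contents.
\item[F3)] A policy may set aside any of the packets waiting at the inputs, and operate as if they were absent.
\end{enumerate}

\textbf{Statistical Assumptions}
\begin{enumerate}
\item[A1)] The arrival sequence is independent of the randomness that drives slot outcomes, state transitions, markings not recorded in the type, and randomized decisions.
\item[A2)] The outcome of a slot and the next state depend on the past only through the current state and control. Markings not recorded in the type are independent, with a law that depends only on the type. The statistics are known to the policies.
\item[A3)] There are constants $C_{0}\geq1$ and $w_{i}\geq1$, $i\in\mathcal{I}$, with the following property. If at some time the system holds a vector $\bk$ of packets, wherever they are located, then a policy can remove them in conditional expected time at most $C_{0}+\|\bk\|$, where $\|\bk\|=\sum_{i}w_{i}k_{i}$.
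\end{enumerate}
Assumption A1 says that the arrivals are exogenous. It is implicit in \cite{GPLT}, where the length of an epoch is taken to be independent of the arrivals during it. For finite $\mathcal{I}$, A2 and A3 are Assumptions SA1--SA5 of \cite{GPLT}.

Suppose that the system starts in state $s$ with $\bk\neq\bz$ at the inputs and receives no further packets. The \emph{evacuation time} is the time at which the last packet departs. It is a positive integer. Let $\Ts_{s}(\bk)$ be the infimum of its mean over admissible policies, let $\Ts_{s}(\bz)=1$, and define the \emph{critical evacuation time function}
\[
\Ts(\bk)=\max_{s\in\mathcal{S}}\Ts_{s}(\bk).
\]

Features F1--F3 and Assumptions A1--A2 give the following \emph{batch property}. Suppose that all packets are at the inputs, the state is $s$, and a policy begins to evacuate a batch $\bk$ while setting aside all other packets. Conditionally on the past and on the \emph{entire} arrival sequence, the duration and final state of this evacuation have the same joint law as in the problem without arrivals.

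\section{Properties of Critical Evacuation Time Function}

The function $\Ts$ is subadditive \cite[Lemma 5]{GPLT}. Indeed, one may evacuate $\bk$ nearly optimally and then evacuate $\bmm$ nearly optimally from the state reached. This argument does not involve the number of types. By A3,
\begin{equation}
\Ts(\bk)\leq C_{0}+\|\bk\|.\label{eq:linear}
\end{equation}
Stationary ergodic arrivals $\{\bA(t)\}_{t\geq1}$ are said to have \emph{finite mean} if $\E\|\bA(1)\|<\infty$. Their \emph{load} is
\[
\rho=\gamma(\Ts)=\lim_{l\to\infty}\frac{\E\Ts(\bA(0,l])}{l}.
\]
The next lemma identifies the load when there are finitely many types. It takes the place of \cite[Theorem 6]{GPLT} and does not use Assumption SA6 of that paper.

\begin{lem}
\label{lem:limit}Let $\mathcal{I}$ be finite. For every real vector $\br\geq\bz$ the limit $\hat{T}(\br)=\lim_{x\to\infty}\Ts(\lceil x\br\rceil)/x$ exists and is finite, and $\hat{T}$ is positively homogeneous. If $x_{l}\to\infty$, $\bk_{l}/x_{l}\to\br$, and each $\bk_{l}\in\mathcal{V}$ vanishes where $\br$ does, then $\Ts(\bk_{l})/x_{l}\to\hat{T}(\br)$. In particular, stationary ergodic arrivals with finite mean $\bl=\E\bA(1)$ have load $\rho=\hat{T}(\bl)$.
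\end{lem}
\begin{IEEEproof}
The case $\br=\bz$ is trivial. Otherwise, discard the zero coordinates of $\br$. Let $(\bk_{l},x_{l})$ and $(\bmm_{u},y_{u})$ be two sequences as in the statement. Fix $u$ so large that all coordinates of $\bmm_{u}$ are positive, and put
\[
j_{l}=\min_{i}\lfloor k_{l,i}/m_{u,i}\rfloor,\qquad\alpha_{u}=\min_{i}r_{i}/m_{u,i}.
\]
Then $j_{l}/x_{l}\to\alpha_{u}$. Subadditivity and (\ref{eq:linear}) give $\Ts(\bk_{l})\leq j_{l}\Ts(\bmm_{u})+C_{0}+\|\bk_{l}-j_{l}\bmm_{u}\|$, so
\[
\limsup_{l\to\infty}\frac{\Ts(\bk_{l})}{x_{l}}\leq\alpha_{u}\Ts(\bmm_{u})+\|\br-\alpha_{u}\bmm_{u}\|.
\]
As $u\to\infty$ we have $\alpha_{u}y_{u}\to1$ and $\alpha_{u}\bmm_{u}\to\br$. The left side is therefore at most $\liminf_{u}\Ts(\bmm_{u})/y_{u}$. Since the two sequences were arbitrary, all such sequences give the same limit, which is finite by (\ref{eq:linear}). Homogeneity follows by rescaling $x_{l}$. For the last claim take $\bk_{l}=\bA(0,l]$ and $x_{l}=l$, and use the ergodic theorem and (\ref{eq:kingman}). A type with $\lambda_{i}=0$ almost surely never arrives.
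\end{IEEEproof}

Whenever the arrivals are stationary and ergodic, we may and do assume that $\bA(t)=\omega_{t}$ for $t\geq1$, where $\omega=\{\omega_{t}\}_{t\in\mathbb{Z}}$ is a two-sided stationary ergodic sequence independent of the internal randomness. Let $\sigma$ be the shift, $(\sigma\omega)_{t}=\omega_{t+1}$.

The intervals in which a policy collects its batches depend on the arrivals, so (\ref{eq:kingman}) cannot be applied to them directly. The following bound holds for all long intervals at once.

\begin{lem}
\label{lem:cover}Let $G$ be as in (\ref{eq:kingman}) and let $c>\gamma(G)$. For each integer $K\geq1$ there is a measurable function $y_{K}\geq0$ such that $Y_{K}(t)=y_{K}(\sigma^{t}\omega)$ satisfies
\begin{equation}
G(\omega(a,b])\leq c(b-a)+\sum_{t=a+1}^{b}Y_{K}(t)\qquad\text{whenever }b-a>K,\label{eq:cover}
\end{equation}
and $\delta_{K}\doteq\E Y_{K}(0)$ is finite and tends to $0$ as $K\to\infty$.
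\end{lem}
\begin{IEEEproof}
Call $(a,b]$ \emph{heavy} if $G(\omega(a,b])>c(b-a)$. Let $Y_{K}(t)=G(\omega_{t})$ if $t$ belongs to a heavy interval of length greater than $K$, and let $Y_{K}(t)=0$ otherwise. For an interval that is not heavy, (\ref{eq:cover}) is immediate. For a heavy one it follows from $G(\omega(a,b])\leq\sum_{t=a+1}^{b}G(\omega_{t})$.

Pick $c'\in(\gamma(G),c)$. Applying (\ref{eq:kingman}) to $\omega$ and to its time reversal shows that
\[
R=\sup_{l\geq0}\{G(\omega(-l,0])-c'l\}+\sup_{l\geq0}\{G(\omega(0,l])-c'l\}
\]
is almost surely finite. If $a<0\leq b$, subadditivity gives $G(\omega(a,b])\leq c'(b-a)+R$. A heavy interval containing $0$ therefore has length less than $R/(c-c')$. Thus almost surely $Y_{K}(0)=0$ for all large $K$. Since $Y_{K}(0)\leq G(\omega_{0})$, dominated convergence completes the proof.
\end{IEEEproof}

\section{Stability - Necessity}

Let $\bQ(t)\in\mathcal{V}$ count the packets in the system at time $t$, including those arriving at $t$, and let $Q(t)=|\bQ(t)|$. We add a subscript $s$ when the initial state matters.

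\begin{defn}
\textbf{\emph{System Stability.}} A policy is \emph{stable} for a given arrival process if, for every initial state and initial content,
\[
\lim_{q\to\infty}\limsup_{t\to\infty}\Pr(Q(t)>q)=0.
\]
\end{defn}
This is the criterion of \cite[Definition 7]{GPLT}. Since each $Q(t)$ is finite, it is equivalent to tightness of $\{Q(t)\}$. The proof of the next theorem is the simulation argument of \cite[Theorem 9]{GPLT}, adapted to unbounded weights.

\begin{thm}
\label{thm:nec}Let the arrivals be stationary and ergodic with finite mean. If some admissible policy is stable, then $\rho\leq1$.
\end{thm}
\begin{IEEEproof}
Let $\pi$ be stable and take $\bA(0)=\bz$. Fix $s$, $t$ and possible values $\ba_{1},\dots,\ba_{t}$ of $\bA(1),\dots,\bA(t)$. The batch $\ba_{1}+\dots+\ba_{t}$ can be evacuated as follows. Set $\ba_{u}$ aside until time $u$, follow $\pi$ until time $t$, and remove what remains using A3. By A1,
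\[
\Ts_{s}(\bA(0,t])\leq t+C_{0}+\E\bigl[\|\bQ_{s}(t)\|\,\big|\,\bA(1),\dots,\bA(t)\bigr].
\]
Maximizing over $s$ and taking expectations, we obtain
\begin{equation}
t\rho\leq\E\Ts(\bA(0,t])\leq t+C_{0}+\sum_{s\in\mathcal{S}}\E\|\bQ_{s}(t)\|.\label{eq:nec}
\end{equation}
Now $\|\bQ_{s}(t)\|\leq Q_{s}(t)\max_{1\leq u\leq t}\|\bA(u)\|$. The first factor is tight. The second exceeds $\varepsilon t$ with probability at most $t\Pr(\|\bA(1)\|>\varepsilon t)$, which tends to $0$. Hence $\|\bQ_{s}(t)\|/t\to0$ in probability. These variables are bounded by the uniformly integrable variables $\|\bA(0,t]\|/t$, so their means also tend to $0$. Divide (\ref{eq:nec}) by $t$ and let $t\to\infty$.
\end{IEEEproof}

\section{Epoch Based Policy - Sufficiency}

An \emph{evacuation family} assigns to each $\bk\in\mathcal{V}$ and $s\in\mathcal{S}$ a policy $\pi_{\bk,s}$ that evacuates $\bk$ from state $s$ in a time $\tau_{\bk,s}\geq1$ of finite mean. The empty batch normally takes one idle slot, but the proofs allow it any positive integer duration of finite mean. Write $p_{\bk,s}$ for the joint law of the duration and the final state, and put
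\[
g(\bk)=\max_{s\in\mathcal{S}}\E\tau_{\bk,s}.
\]
The family is \emph{$\epsilon$-optimal} if $\E\tau_{\bk,s}\leq\Ts_{s}(\bk)+\epsilon$ for all $\bk$ and $s$. Such families exist for every $\epsilon>0$, and they are the ones used in \cite[Definition 14]{GPLT}. More generally, the family is \emph{asymptotically optimal} if for each $\delta>0$ there is a constant $C_{\delta}\geq0$ with
\begin{equation}
g(\bk)\leq\Ts(\bk)+\delta\|\bk\|+C_{\delta}\qquad\text{for all }\bk\in\mathcal{V}.\label{eq:asopt}
\end{equation}

\begin{defn}
\textbf{\emph{Epoch-Based Policy}} \cite{GPLT}. Fix an evacuation family. Let $t_{0}=0$ and $\bk_{0}=\bA(0)$. At time $t_{m}$, in state $S_{m}$, the policy begins to evacuate $\bk_{m}$ using $\pi_{\bk_{m},S_{m}}$, and sets new arrivals aside. This takes $T_{m+1}$ slots. The next epoch begins at $t_{m+1}=t_{m}+T_{m+1}$, with the batch $\bk_{m+1}=\bA(t_{m},t_{m+1}]$.
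\end{defn}

Let $m(t)$ be the index $m$ for which $t_{m}\leq t<t_{m+1}$. We can now state the main result.

\begin{thm}
\label{thm:epoch}Let the arrivals be stationary and ergodic.

a) Suppose that $g\leq G$ for a subadditive function $G$ with $\E G(\bA(1))<\infty$ and $\gamma(G)<1$. Then the epoch-based policy is stable. Moreover, the variables $T_{m(t)+1}$ and $|\bk_{m(t)}|+|\bA(t_{m(t)},t]|$, $t\geq0$, are tight.

b) If the arrivals have finite mean and $\rho<1$, then every asymptotically optimal family satisfies the hypothesis of a). Hence its epoch-based policy is stable.
\end{thm}

Part a) is proved in Appendix \ref{app:epoch}. For part b), let $G$ be the right side of (\ref{eq:asopt}). It is subadditive, and $\gamma(G)=\rho+\delta\E\|\bA(1)\|<1$ for small $\delta$. Combining the theorem with Lemma \ref{lem:limit} and Theorem \ref{thm:nec} gives the following corollary, which contains the first conjecture of \cite{GPLT}.

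\begin{cor}
\label{cor:region}Let $\mathcal{I}$ be finite, and let the arrivals be stationary and ergodic with finite mean $\bl$. If $\hat{T}(\bl)<1$, the epoch-based policy of every asymptotically optimal family is stable. If $\hat{T}(\bl)>1$, no admissible policy is stable.
\end{cor}

\textbf{Remarks}
\begin{enumerate}
\item Let $\mathcal{I}$ be finite, and assign to each rate vector any stationary ergodic process with that mean. By Corollary \ref{cor:region} and homogeneity, the closure of the set of stabilizable rates is the closure of $\{\bl\geq\bz:\hat{T}(\bl)\leq1\}$. Under SA6 the latter set is already closed \cite[Theorem 6]{GPLT}. A single policy, which uses no information about the arrival law, attains this region.

\item Theorem \ref{thm:epoch} extends to any arrival law that has a density $\zeta$ with respect to a law covered by the theorem. By A1, the conditional probability of $\{Q(t)>q\}$ given the arrivals is the same under both laws. Its probability under the new law is thus at most $M\Pr(Q(t)>q)+\E(\zeta-M)^{+}$ for every $M$, where both terms refer to the stationary law. This includes periodic and block-i.i.d.\ arrivals, and arrivals modulated by an irreducible positive recurrent Markov chain with any initial state, provided that their stationary versions satisfy the hypotheses.

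\item A random initial content is also allowed. For every finite $\mathcal{V}_{0}\subset\mathcal{V}$, the probability of $\{Q(t)>q\}$ is at most $\Pr(\bA(0)\notin\mathcal{V}_{0})$ plus the sum of its probabilities under the deterministic initial contents in $\mathcal{V}_{0}$.
\end{enumerate}

Theorem \ref{thm:epoch} removes independence from the i.i.d.\ hypothesis. The next example shows that one cannot instead remove the requirement of identical distributions, even for a single server in light traffic.

\begin{example}
\label{ex:counter}Consider two types, one state, and a server that either removes one packet per slot or idles. Policies may randomize. Then $\Ts(\bk)=|\bk|$ for $\bk\neq\bz$. Fix $0<\beta\leq1/5$ and $0<\epsilon\leq1/2$. We construct an $\epsilon$-optimal family, and independent arrivals with mean $\bl=(\beta,\beta)$ and bounded second moments, for which the epoch-based policy is unstable. Here $\hat{T}(\bl)=2\beta$.

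List the nonzero vectors of $\mathcal{V}$ as $\bv_{1},\bv_{2},\dots$ in order of nondecreasing size. If $|\bv_{j}|=r$ then $j\geq r(r+1)/2$, so $|\bv_{j}|^{2}\leq2j$. To evacuate $\bv_{j}$, pause for $2^{j}$ slots with probability $\epsilon2^{-j}$, and then serve the packets without interruption. This family is $\epsilon$-optimal.

For $t\geq1$ let $N(t)$ be the least power of two that exceeds $t$, and define $j=j(t)$ by $2^{j-1}\leq N(t)-t<2^{j}$. Put
\[
\bA(t)=\xi_{t}\bv_{j}+(\zeta_{t,1},\zeta_{t,2}),
\]
where all the $\xi_{t}$ and $\zeta_{t,i}$ are independent Bernoulli variables, with means $\beta/(2j)$ and $\beta(1-v_{j,i}/(2j))$ respectively. Then
\[
\E\bA(t)=\bl,\qquad\E|\bA(t)|^{2}\leq9,\qquad\Pr(\bA(t)=\bz)\geq\frac{1}{2},\qquad\Pr(\bA(t)=\bv_{j})\geq\frac{\beta}{4j}.
\]
In particular $\bA(0,t]/t\to\bl$ almost surely and in mean, so conditions (1) and (2) of \cite{GPLT} hold.

Suppose that the policy is stable. Choose an integer $q\geq1$ with $\Pr(Q(t)\leq q)\geq1/2$ for all $t$. Let $R\geq q$ bound the duration of every epoch whose batch has at most $q$ packets. If $Q(t)\leq q$, the current epoch ends within $R$ slots, because either its batch is still intact or its service has begun. If in addition nothing arrives in $(t,t+2R]$, then $Q(t+2R)=0$. By independence,
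\[
\Pr(Q(u)=0)\geq\kappa\doteq2^{-2R-1}\qquad\text{for all }u\geq2R.
\]

Take $N=2^{h}\geq4R$. For $N/2<t<N$, let $E_{t}$ be the event that $Q(t-1)=0$, that $\bA(t)=\bv_{j(t)}$, and that the epoch which then begins at $t$ starts with a pause. With $j=j(t)$ we have $\Pr(E_{t})\geq\kappa\beta\epsilon2^{-j}/(4j)$. On $E_{t}$ the pause lasts beyond time $N$, so these events are disjoint. For each $1\leq j\leq h-1$, exactly $2^{j-1}$ of the times considered have $j(t)=j$. Hence
\[
1\geq\sum_{N/2<t<N}\Pr(E_{t})\geq\frac{\kappa\beta\epsilon}{8}\sum_{j=1}^{h-1}\frac{1}{j},
\]
which is false for large $h$.
\end{example}

\section{Frame Based Policies and Nonstationary Arrivals\label{sec:frames}}

In this section batches are formed at deterministic times. Fix an integer $F\geq1$ and an evacuation family. Batch $\bk_{0}=\bA(0)$ is released at time $0$, and batch $\bk_{j}$ is released at time $jF$. The batches are evacuated in order, each as soon as it has been released and its predecessor has left. Let $\tau_{j}$ be the evacuation time of batch $j$, and let $jF+D_{j}$ be the time at which its evacuation begins. The \emph{lags} $D_{j}$ satisfy
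\begin{equation}
D_{0}=0,\qquad D_{j+1}=(D_{j}+\tau_{j}-F)^{+}.\label{eq:lag}
\end{equation}
The \emph{frame-based policy} takes $\bk_{j}=\bA((j-1)F,jF]$. The frames in \cite{GPLT} are shifted by one slot, which has no effect on the proof. The next result contains the second conjecture of that paper.

\begin{thm}
\label{thm:frame}Let the arrivals be stationary and ergodic. Under the hypothesis of either part of Theorem \ref{thm:epoch}, the frame-based policy is stable for every sufficiently large $F$.
\end{thm}

Loynes' theorem does not apply directly to (\ref{eq:lag}). With several states the durations $\tau_{j}$ need not be stationary, and even with one state the sequence of frames need not be ergodic.

Next we drop stationarity and let $\mathcal{I}=\{1,\dots,n\}$. Call a system \emph{monotone} if $\Ts$ is nondecreasing. This holds whenever policies can generate dummy packets \cite[Section II]{GPLT}. For $\mu>0$ put
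\[
B_{i}^{\mu}(t)=\max_{0\leq u\leq t}\{A_{i}(u,t]-\mu(t-u)\}.
\]
This is the content of a buffer fed by type $i$ and drained at constant rate $\mu$.

\begin{thm}
\label{thm:tame}Let $\mathcal{I}=\{1,\dots,n\}$ and let $\bl$ have positive coordinates. For an arbitrary exogenous arrival process, the following are equivalent.

a) For every $i$ and every $\mu>\lambda_{i}$, the family $\{B_{i}^{\mu}(t)\}_{t\geq0}$ is tight.

b) Every monotone system that satisfies the conditions of Section \ref{sec:model} and has $\hat{T}(\bl)<1$ admits a stable policy for these arrivals.
\end{thm}

The policy in b) is a frame-based policy preceded by a traffic regulator, in the spirit of Cruz \cite{Cruz}. It depends on the arrival process only through $\bl$. Both theorems are proved in Appendix \ref{app:frame}.

The arrivals of Example \ref{ex:counter} satisfy a). Indeed, Kolmogorov's maximal inequality, applied to the ranges $2^{r}\leq t-u<2^{r+1}$, gives
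\[
\Pr(B_{i}^{\mu}(t)>q)\leq\sum_{r\geq0}\frac{9\cdot2^{r+1}}{(q+(\mu-\beta)2^{r})^{2}},
\]
which tends to $0$ as $q\to\infty$. Thus condition a) guarantees that some policy is stable, but not that every $\epsilon$-optimal epoch-based policy is.

\section{Application: Broadcast Erasure Channel with Feedback}

Consider the memoryless $n$-user broadcast erasure channel with feedback, as defined in \cite[Section VI]{GPLT}, with capacity region $\mathcal{C}$ measured in packets per slot. Two measures of backlog are studied there. The first counts undecoded packets. The second counts everything stored, including received packets and feedback. It is shown in \cite[Lemma 16]{GPLT} that $\mathcal{C}=\{\br\geq\bz:\hat{T}(\br)\leq1\}$. It is also shown there that rates outside $\mathcal{C}$ cannot be stabilized under either measure. The proof that rates inside $\mathcal{C}$ can be stabilized relies on the i.i.d.\ theorem, and we can now remove that restriction.

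\begin{cor}
There is a zero-error policy for this channel with the following property. For all stationary ergodic arrivals that are independent of the erasures and of the packet contents, and whose mean $\bl$ lies in the interior of $\mathcal{C}$, both measures of backlog are tight.
\end{cor}
\begin{IEEEproof}
We use the policy of \cite[Section VI]{GPLT}. Each epoch first announces its batch vector $\bk$ to the receivers, in expected time $O(1+\log(1+|\bk|))$, and then runs an $\epsilon$-optimal evacuation. All data stored for the epoch are discarded when it ends. The durations satisfy (\ref{eq:asopt}), and homogeneity gives $\hat{T}(\bl)<1$. Each slot creates at most $n$ received packets and one feedback packet. Either backlog at time $t$ is therefore at most
\[
|\bk_{m(t)}|+|\bA(t_{m(t)},t]|+(n+1)T_{m(t)+1},
\]
which is tight by Theorem \ref{thm:epoch}.
\end{IEEEproof}

\appendices

\section{Proof of Theorem \ref{thm:epoch}\label{app:epoch}}

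The proof has three parts. We first show that long epochs occupy a vanishing fraction of time. We then describe the policy by a Markov chain in the environment $\omega$, and show that its laws are tight on average. Finally we show that, in a stationary environment, tightness on average implies tightness.

Assume the hypothesis of part a), and fix the initial state and content. Let $\mathcal{F}_{m}$ be generated by the whole sequence $\omega$ and by $(T_{j},S_{j})$, $1\leq j\leq m$. Then $t_{m}$ and $\bk_{m}$ are $\mathcal{F}_{m}$-measurable. By the batch property,
\begin{equation}
\Pr\bigl((T_{m+1},S_{m+1})\in\cdot\,\big|\,\mathcal{F}_{m}\bigr)=p_{\bk_{m},S_{m}}(\cdot).\label{eq:kernel}
\end{equation}
For integers $K\geq0$ and $N\geq1$ define
\[
L_{K}(N)=\sum_{m\geq0:\,t_{m}\leq N}T_{m+1}1_{\{T_{m+1}>K\}},\qquad\theta_{K}=\limsup_{N\to\infty}\frac{\E L_{K}(N)}{N}.
\]
An epoch that ends by time $N$ also begins by time $N$, so
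\begin{equation}
\sum_{m\geq1:\,t_{m}\leq N}T_{m}1_{\{T_{m}>K\}}\leq L_{K}(N).\label{eq:shift}
\end{equation}

\begin{lem}
\label{lem:long}We have $\lim_{K\to\infty}\theta_{K}=0$.
\end{lem}
\begin{IEEEproof}
For $J\geq0$ let
\[
\psi_{J}(\bk)=\max_{s\in\mathcal{S}}\E\bigl[\tau_{\bk,s}1_{\{\tau_{\bk,s}>J\}}\bigr].
\]
Then $\psi_{J}\leq g\leq G$. Since $\mathcal{S}$ is finite, $\psi_{J}(\bk)\to0$ as $J\to\infty$ for each $\bk$. Conditioning the $m$th term of $L_{J}(N)$ on $\mathcal{F}_{m}$ and using (\ref{eq:kernel}), we get
\begin{equation}
\E L_{J}(N)\leq g(\bk_{0})+\E\sum_{m\geq1:\,t_{m}\leq N}\psi_{J}(\omega(t_{m-1},t_{m}]).\label{eq:cond}
\end{equation}
The intervals in this sum are disjoint and lie in $(0,N]$. By subadditivity the sum is at most $\sum_{t=1}^{N}G(\omega_{t})$. Hence $\theta_{J}\leq\E G(\omega_{1})$, and $\theta_{J}$ decreases to a finite limit $\theta\geq0$.

Fix $c\in(\gamma(G),1)$ and $K\geq1$. We split the sum in (\ref{eq:cond}) according to the length $T_{m}$ of the interval. The terms with $T_{m}\leq K$ are bounded by summing over all intervals of length at most $K$:
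\[
\sum_{m\geq1:\,t_{m}\leq N,\;T_{m}\leq K}\psi_{J}(\omega(t_{m-1},t_{m}])\leq\sum_{b=1}^{N}\sum_{l=1}^{K}\psi_{J}(\omega(b-l,b]).
\]
For the other terms, $\psi_{J}\leq G$, Lemma \ref{lem:cover} and (\ref{eq:shift}) give
\[
\sum_{m\geq1:\,t_{m}\leq N,\;T_{m}>K}\psi_{J}(\omega(t_{m-1},t_{m}])\leq cL_{K}(N)+\sum_{t=1}^{N}Y_{K}(t).
\]
Insert both bounds in (\ref{eq:cond}), use stationarity, divide by $N$ and let $N\to\infty$. This gives
\begin{equation}
\theta_{J}\leq c\,\theta_{K}+\delta_{K}+\sum_{l=1}^{K}\E\psi_{J}(\omega(0,l]).\label{eq:contract}
\end{equation}
Keep $K$ fixed and let $J\to\infty$. Since $\E G(\omega(0,l])<\infty$, the last sum tends to $0$ by dominated convergence. Thus $\theta\leq c\,\theta_{K}+\delta_{K}$. Letting $K\to\infty$ gives $\theta\leq c\,\theta$. As $\theta$ is finite and $c<1$, we conclude that $\theta=0$.
\end{IEEEproof}

With $m=m(t)$, define
\[
X_{t}=\bigl(\bk_{m},\;\bA(t_{m},t],\;T_{m+1},\;t_{m+1}-t,\;S_{m+1}\bigr).
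\]
It takes values in the countable set $\mathcal{X}=\mathcal{V}^{2}\times\{1,2,\dots\}^{2}\times\mathcal{S}$. The variable $X_{t}$ records the outcome of the current epoch in advance. It is used only in the analysis.

Suppose that $X_{t}=(\bk,\bk',l,v,s)$ and $\omega_{t+1}=\ba$. If $v\geq2$, then $X_{t+1}=(\bk,\bk'+\ba,l,v-1,s)$. If $v=1$, then $X_{t+1}=(\bk'+\ba,\bz,l',l',s')$, where by (\ref{eq:kernel}) the pair $(l',s')$ has conditional law $p_{\bk'+\ba,s}$. Hence there are stochastic matrices $P_{\ba}$, $\ba\in\mathcal{V}$, on $\mathcal{X}$ such that
\begin{equation}
\Pr(X_{t+1}=y\mid\omega,X_{0},\dots,X_{t})=P_{\omega_{t+1}}(X_{t},y).\label{eq:mcre}
\end{equation}

\begin{lem}
\label{lem:average}For every $\varepsilon>0$ there is a finite set $\mathcal{X}_{0}\subset\mathcal{X}$ with
\begin{equation}
\limsup_{N\to\infty}\frac{1}{N}\sum_{t=0}^{N-1}\Pr(X_{t}\notin\mathcal{X}_{0})\leq\varepsilon.\label{eq:average}
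\end{equation}
\end{lem}
\begin{IEEEproof}
By Lemma \ref{lem:long}, choose $K\geq1$ with $\theta_{K}\leq\varepsilon/4$. Call $t$ \emph{ordinary} if $m=m(t)$ satisfies $m\geq1$, $T_{m}\leq K$ and $T_{m+1}\leq K$. We count the other times in $[0,N]$. At most $L_{K}(N)$ of them have $T_{m+1}>K$. By (\ref{eq:shift}), at most $L_{K}(N)$ have $m\geq1$ and $T_{m+1}\leq K<T_{m}$. At most $K$ have $m=0$ and $T_{1}\leq K$. The expected fraction of times that are not ordinary therefore has upper limit at most $2\theta_{K}\leq\varepsilon/2$.

At an ordinary time $t$, the two integer components of $X_{t}$ are at most $K$, and its two vector components are at most $\omega(t-2K,t]$. The law of this last vector does not depend on $t$, so it lies in a fixed finite set $\mathcal{V}_{0}$ with probability at least $1-\varepsilon/2$. Let $\mathcal{X}_{0}$ consist of the states whose integer components are at most $K$ and whose vector components are dominated by a member of $\mathcal{V}_{0}$. This set is finite and satisfies (\ref{eq:average}).
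\end{IEEEproof}

The last lemma is a general fact about chains in stationary environments. It uses the operator of \cite{Cog,Orey} and requires neither irreducibility nor aperiodicity.

\begin{lem}
\label{lem:upgrade}Let $\omega$ be a two-sided stationary sequence. Let $\{X_{t}\}_{t\geq0}$ take values in a countable set $\mathcal{X}$ and satisfy (\ref{eq:mcre}). If for every $\varepsilon>0$ some finite set satisfies (\ref{eq:average}), then $\{X_{t}\}$ is tight.
\end{lem}
\begin{IEEEproof}
Let $\Omega$ be the sequence space, and let $\nu$ be the product of the law of $\omega$ and counting measure on $\mathcal{X}$. All integrals below are with respect to $\nu$. Define a linear operator on $L^{1}(\nu)$ by
\[
(\Phi h)(\omega,y)=\sum_{x\in\mathcal{X}}h(\sigma^{-1}\omega,x)P_{\omega_{0}}(x,y).
\]
It is positive, and by stationarity it preserves integrals. In particular it is bounded. Define $h_{t}$ by
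\[
h_{t}(\sigma^{t}\omega,x)=\Pr(X_{t}=x\mid\omega).
\]
Then $0\leq h_{t}\leq1$, and (\ref{eq:mcre}) gives $h_{t+1}=\Phi h_{t}$. By stationarity, $\int_{\Omega\times\mathcal{Y}}h_{t}=\Pr(X_{t}\in\mathcal{Y})$ for every $\mathcal{Y}\subseteq\mathcal{X}$.

We first construct an invariant density. Let $\bar{h}_{N}=N^{-1}\sum_{t=0}^{N-1}h_{t}$. For each $x$, the functions $\bar{h}_{N}(\cdot,x)$ are bounded in $L^{2}(\Omega)$. By a diagonal argument there is a subsequence along which, for every $x$, they converge weakly to some $h(\cdot,x)\geq0$. If $\mathcal{X}_{0}$ satisfies (\ref{eq:average}), Fatou's lemma for sums gives $\int_{\Omega\times\mathcal{X}_{0}^{c}}h\leq\varepsilon$. So $h\in L^{1}(\nu)$, and along the subsequence
\[
\limsup_{N}\left|\int\phi\bar{h}_{N}-\int\phi h\right|\leq2\varepsilon\sup|\phi|
\]
for every bounded measurable $\phi$. Since $\varepsilon$ is arbitrary, the subsequence converges to $h$ weakly in $L^{1}(\nu)$, and $\int h=1$. A bounded linear operator is weakly continuous, and
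\[
\int|\Phi\bar{h}_{N}-\bar{h}_{N}|=\frac{1}{N}\int|h_{N}-h_{0}|\leq\frac{2}{N}.
\]
Hence $\Phi h=h$.

We next compare $h_{t}$ with a multiple of $h$. Let $\Gamma=\{h=0\}$ and fix $\varepsilon>0$. Along the subsequence, $\int_{\Gamma}\bar{h}_{N}\to\int_{\Gamma}h=0$. So there is a time $u$ with $\int_{\Gamma}h_{u}<\varepsilon$. As $M\to\infty$, the integral of $(h_{u}-Mh)^{+}$ decreases to $\int_{\Gamma}h_{u}$. Choose $M$ for which it is less than $\varepsilon$. Applying $\Phi^{t-u}$ to the inequality $h_{u}\leq Mh+(h_{u}-Mh)^{+}$ gives
\[
h_{t}\leq Mh+\Phi^{t-u}\bigl((h_{u}-Mh)^{+}\bigr),\qquad t\geq u.
\]
Therefore, for every finite $\mathcal{X}_{1}\subset\mathcal{X}$,
\[
\sup_{t\geq u}\Pr(X_{t}\notin\mathcal{X}_{1})\leq M\int_{\Omega\times\mathcal{X}_{1}^{c}}h+\varepsilon.
\]
The right side is at most $2\varepsilon$ when $\mathcal{X}_{1}$ is large enough. Enlarging $\mathcal{X}_{1}$ further takes care of the finitely many times $t<u$.
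\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:epoch} a)]
By Lemmas \ref{lem:average} and \ref{lem:upgrade}, $\{X_{t}\}$ is tight. Both $T_{m(t)+1}$ and $|\bk_{m(t)}|+|\bA(t_{m(t)},t]|$ are functions of $X_{t}$, so they are tight. The second is an upper bound for $Q(t)$, because all earlier batches have left.
\end{IEEEproof}

\section{Proofs of Theorems \ref{thm:frame} and \ref{thm:tame}\label{app:frame}}

Both proofs use the following lemma about the recursion (\ref{eq:lag}).

\begin{lem}
\label{lem:lag}Let the batches $\bk_{1},\bk_{2},\dots$ be functions of the arrival sequence. Assume either that they form a stationary sequence with $\E g(\bk_{1})<\infty$, or that they all lie in a fixed finite set $\mathcal{V}_{0}$. Assume also that for some $\delta>0$ the variables
\[
W_{j}=\max_{1\leq i\leq j}\Bigl(\sum_{l=i}^{j}\bigl(g(\bk_{l})+2\delta-F\bigr)\Bigr)^{+}
\]
are tight. Then the lags $D_{j}$ are tight.
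\end{lem}
\begin{IEEEproof}
Let $S_{j}$ be the state in which the evacuation of batch $j$ begins, and let $\tau(\bk,s,\cdot)$ be the quantile function of $\tau_{\bk,s}$. By the batch property, the process can be constructed so that $\tau_{j}=\tau(\bk_{j},S_{j},U_{j})$. Here $U_{j}$ is uniform on $(0,1)$ and independent of the $\sigma$-field $\mathcal{G}_{j}$ generated by all arrivals, by $S_{0},\dots,S_{j}$ and by $U_{0},\dots,U_{j-1}$. In the first case of the lemma let $Z_{j}=\sum_{s}\tau(\bk_{j},s,U_{j})$. In the second let $Z_{j}=\sum_{\bk\in\mathcal{V}_{0}}\sum_{s}\tau(\bk,s,U_{j})$. In both cases $\{Z_{j}\}_{j\geq1}$ is stationary and integrable, and $\tau_{j}\leq Z_{j}$.

Fix $M>0$ and put $\xi_{j}=\min(\tau_{j},M)-\E[\min(\tau_{j},M)\mid\mathcal{G}_{j}]$. These are martingale differences bounded by $M$ in absolute value, and
\[
\tau_{j}\leq g(\bk_{j})+\xi_{j}+(Z_{j}-M)^{+}.
\]
Iterating (\ref{eq:lag}) gives $D_{j+1}\leq D_{1}+W_{j}+W_{j}'+W_{j}''$, where
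\[
W_{j}'=\max_{1\leq i\leq j}\Bigl(\sum_{l=i}^{j}(\xi_{l}-\delta)\Bigr)^{+},\qquad W_{j}''=\max_{1\leq i\leq j}\Bigl(\sum_{l=i}^{j}\bigl((Z_{l}-M)^{+}-\delta\bigr)\Bigr)^{+}.
\]
The maximal ergodic inequality \cite{Kre} states that the running averages of a nonnegative stationary sequence of mean $a$ ever exceed $\delta$ with probability at most $a/\delta$. Applied in reversed time, it gives
\[
\Pr(W_{j}''>0)\leq\frac{\E(Z_{1}-M)^{+}}{\delta}.
\]
The Azuma--Hoeffding inequality and a union bound over the number $h$ of terms give
\[
\Pr(W_{j}'>q)\leq\sum_{h\geq1}\exp\Bigl(-\frac{(q+\delta h)^{2}}{2hM^{2}}\Bigr)\leq e^{-q\delta/M^{2}}\sum_{h\geq1}e^{-\delta^{2}h/(2M^{2})}.
\]
Neither bound depends on $j$. Both can be made arbitrarily small by choosing first $M$ and then $q$. Since $D_{1}$ is finite and $\{W_{j}\}$ is tight, so is $\{D_{j}\}$.
\end{IEEEproof}

We will use one observation twice. If $j>h$ and $D_{j-h}\leq hF$, then all batches with index less than $j-h$ have left by time $jF$.

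\begin{IEEEproof}[Proof of Theorem \ref{thm:frame}]
It is enough to work under the hypothesis of Theorem \ref{thm:epoch} a). Pick $c\in(\gamma(G),1)$. By Lemma \ref{lem:cover}, pick $K$ with $\delta_{K}<(1-c)/2$. Let $F>K$ and $\delta=(1-c)F/4$. The frames form a stationary sequence, and $\E g(\bk_{1})\leq F\,\E G(\omega_{1})<\infty$. Applying (\ref{eq:cover}) to each frame, we find
\[
W_{j}\leq\sup_{a\leq jF}\;\sum_{t=a+1}^{jF}\Bigl(Y_{K}(t)-\frac{1-c}{2}\Bigr).
\]
The summands are stationary and ergodic with negative mean. The right side is therefore almost surely finite, and its law does not depend on $j$. By Lemma \ref{lem:lag} the lags are tight.

Let $jF\leq t<(j+1)F$ and $j>h$. If $D_{j-h}\leq hF$, then $Q(t)\leq|\bA((j-h-1)F,(j+1)F]|$. Hence
\[
\limsup_{t\to\infty}\Pr(Q(t)>q)\leq\sup_{j}\Pr(D_{j}>hF)+\Pr\bigl(|\bA(0,(h+2)F]|>q\bigr).
\]
Let $q\to\infty$ and then $h\to\infty$.
\end{IEEEproof}

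\begin{IEEEproof}[Proof of Theorem \ref{thm:tame}]
Assume a), and consider a monotone system with $\hat{T}(\bl)<1$. Let $m_{i}=\lfloor F\lambda_{i}\rfloor+1$. By Lemma \ref{lem:limit} we can fix $F$ with $\Ts(\bmm)<F$. Put $\delta=(F-\Ts(\bmm))/3$ and take a $\delta$-optimal family. By monotonicity, $g(\bk)\leq F-2\delta$ for all $\bk\leq\bmm$.

At time $jF$, $j\geq1$, release as many waiting packets as possible, up to $m_{i}$ of type $i$. That is, with $\bH_{0}=\bz$,
\[
\bk_{j}=\min\bigl\{\bmm,\;\bH_{j-1}+\bA((j-1)F,jF]\bigr\},\qquad\bH_{j}=\bH_{j-1}+\bA((j-1)F,jF]-\bk_{j}.
\]
Lemma \ref{lem:lag} applies with $W_{j}=0$, so the lags are tight. Let $jF\leq t<(j+1)F$. Solving the recursion for $\bH_{j}$ shows that the number of unreleased packets of type $i$ at time $t$ is
\[
H_{j,i}+A_{i}(jF,t]=\max_{0\leq l\leq j}\{A_{i}(lF,t]-(j-l)m_{i}\}\leq B_{i}^{m_{i}/F}(t)+m_{i}.
\]
If $j>h$ and $D_{j-h}\leq hF$, at most $(h+1)|\bmm|$ released packets remain. Thus, for $j>h$,
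\[
\Pr\bigl(Q(t)>(h+2)|\bmm|+q\bigr)\leq\Pr(D_{j-h}>hF)+\Pr\Bigl(\sum_{i=1}^{n}B_{i}^{m_{i}/F}(t)>q\Bigr).
\]
Since $m_{i}/F>\lambda_{i}$, both terms are uniformly small for large $h$ and $q$. This proves b).

Conversely, assume b), and fix $i$ and $\mu>\lambda_{i}$. Choose $F$ and an integer vector $\bmm$ such that $m_{l}/F>\lambda_{l}$ for all $l$ and $m_{i}/F\leq\mu$. Consider the system whose state is a counter that advances modulo $F$ in every slot. When the counter is $0$, up to $m_{l}$ packets of each type $l$ may be removed. In the other slots nothing is removed. This system satisfies the conditions of Section \ref{sec:model}, and
\[
\Ts(\bk)=F\max_{l}\lceil k_{l}/m_{l}\rceil,\qquad\bk\neq\bz.
\]
It is monotone, and $\hat{T}(\bl)=\max_{l}F\lambda_{l}/m_{l}<1$. So it has a stable policy. Under any policy, at most $m_{i}(t-u)/F+m_{i}$ packets of type $i$ depart during $(u,t]$. Hence $B_{i}^{\mu}(t)\leq Q(t)+m_{i}$, and a) follows.
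\end{IEEEproof}

\end{document}
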